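# Softmax Polarization Follows from Two Linear Growth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Rofin and Flammarion (2026) showed that gradient flow on the *value-softmax* model $\mathbf V\sigma(\mathbf a)$ with logistic loss sends the attention scores to a one-hot vector. We give a short, self-contained proof of their full theorem, with the same constant. The proof has two independent steps. First, the ratio of the leading score to any other score satisfies a linear differential equation, whose solution grows at least linearly in the accumulated gradient scale. Second, the exponential of the margin grows at least linearly in time. No Lyapunov potential or preliminary ordering theorem is needed. The same linear equation also gives the exact asymptotics of the non-maximal scores.

## 1 Introduction

Trained attention heads often place nearly all of their weight on one token, as in attention sinks (Xiao et al., 2024). Varre et al. (2026) showed that optimization alone can cause this. They train a value matrix and a vector of logits jointly, on an objective that any attention distribution could fit. Their main result, Theorem 3.3, says that under logistic loss the flow nevertheless selects a single token, and it bounds the speed of this selection.

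Their proof has several stages. A family of Lyapunov potentials shows that no two coordinates cross. This ordering leads to a nonlinear differential inequality for the score ratios. A second nonlinear inequality, for the largest value coordinate, then shows that the force acting on the ratios has a divergent integral. This suggests a question: *how much of this analysis does the one-hot limit require?*

We show that it is enough to differentiate two exponentials, that of a logit gap and that of the margin.

- One integral formula for the score ratio shows both that the initial leader keeps its lead and that the other scores decay at the stated rate.
- One inequality for the margin gives the vanishing loss and both sides of the $\Theta(\log t)$ estimate.
- As by-products, the no-crossing property takes three lines, and every non-maximal score is asymptotic to $2\|\boldsymbol\beta_*\|^2/(p\log^2t)$.

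The whole proof of the main theorem is in Appendix A. It uses only the equations of motion in Section 2.

### 1.1 Related Work

**The value-softmax model.** The theorem is due to Varre et al. (2026), and theirs is the only earlier proof we know. We keep their reduction to two vectors, their use of score ratios, and their bound on the leading value by the accumulated gradient scale. Section 3.1 compares the two arguments in detail.

**Softmax policy gradient.** With frozen values, the logits follow softmax policy gradient for a bandit, up to a change of time. In that setting, Mei et al. (2020) show that a uniform start keeps the probability of the best of $p$ arms at least $1/p$. Walton (2020) gives a short continuous-time convergence argument based on this bound. We use the same bound, but our values move, so we must also show that the best arm does not change.

**Margins and token selection.** Differentiating the exponential of a margin, or the reciprocal of the loss, is a standard device for exponentially tailed losses (Soudry et al., 2018; Lyu and Li, 2020). Our second step is an instance of it. Tarzanagh et al. (2023) describe token selection by attention as margin maximization. Vashisht and Ramaswamy (2026) reduce joint training of attention and values on symmetric data to two scalar equations, and obtain growth rates before the attention saturates.

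**Positive systems.** Linear systems with positive off-diagonal coefficients preserve the positive orthant; see, for example, Birkhoff and Kotin (1965). The continuity argument in our first step is a case of this classical idea, which we prove directly.

## 2 Problem Setup

**Notations.** Let $p\ge2$ and index coordinates by $0,\dots,p-1$. The softmax map is $\sigma(\mathbf a)_i=e^{a_i}/\sum_k e^{a_k}$. Norms are Euclidean for vectors and Frobenius for matrices. A dot denotes $d/dt$, and $f\sim g$ means $f/g\to1$.

**The value-softmax model.** The parameters are $\mathbf V\in\mathbb R^{p\times p}$ and $\mathbf a\in\mathbb R^p$. The attention scores are $\mathbf s=\sigma(\mathbf a)$ and the output is $\boldsymbol\beta=\mathbf V\mathbf s$. For a fixed target $\boldsymbol\beta_*\ne0$, set

$$
b=\|\boldsymbol\beta_*\|^2,\qquad \mathbf u=\mathbf V^\top\boldsymbol\beta_*,\qquad m=\langle\boldsymbol\beta_*,\boldsymbol\beta\rangle=\sum_i s_iu_i .
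$$

Thus the margin $m$ is a weighted average of the value projections $u_i$. The loss, the gradient scale and the polarization coefficient are, respectively,

$$
\mathcal L=\log(1+e^{-m}),\qquad \gamma=\frac1{1+e^m},\qquad \Gamma(t)=\int_0^t\gamma(h)\,dh .
$$

**Gradient flow.** The parameters move with velocity $-\nabla\mathcal L=\gamma\nabla m$. Since $\nabla_{\mathbf V}m=\boldsymbol\beta_*\mathbf s^\top$ and $\partial m/\partial a_i=s_i(u_i-m)$,

$$
\dot u_i=b\,\gamma\,s_i,\qquad \dot a_i=\gamma\,s_i(u_i-m),\qquad \dot m=\gamma\,\|\nabla m\|^2. \tag{1}
$$

The vector field is smooth, with $\|\dot{\mathbf V}\|\le\sqrt b$ and $|\dot a_i|\le2\|\mathbf u\|$, so the solution exists for all $t\ge0$. Some displays of Varre et al. (2026) print the first two equations with a minus sign. The signs in (1) are the descent signs, which their proofs use.

## 3 Polarizing effect of softmax

We first state the main theorem and explain the two steps of its proof. We then record what else the argument gives.

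### 3.1 Logistic loss

The initialization is that of Varre et al. (2026).

**Assumption 3.1.** At time zero, $\mathbf a(0)=0$ and $u_0(0)>u_1(0)>\dots>u_{p-1}(0)$.

**Sparsity of the attention scores.** The following is their Theorem 3.3, with explicit bounds added in parts (a) and (c).

**Theorem 3.2.** *Let the gradient flow start as in Assumption 3.1, and put*

$$
\delta=\min_{i<j}\big(u_i(0)-u_j(0)\big),\qquad c=\frac bp\big(1-\gamma(0)\big)>0 .
$$

*The following hold for all $t>0$.*

*(a)* **Vanishing loss.** *$\mathcal L(t)\le 1/(ct)$. In particular, $\mathcal L(t)\to0$.*

*(b)* **Decay of non-maximal scores.** *Every $j\neq0$ satisfies*

$$
\frac{s_j(t)}{s_0(t)}\le\frac1{1+\frac\delta p\,\Gamma(t)} .
$$

*(c)* **One-hot limit.** *The polarization coefficient satisfies*

$$
\frac{\log(ct)-u_0(0)}b\le\Gamma(t)\le\frac{\log(1+ct)}c .
$$

*Hence $\Gamma(t)=\Theta(\log t)$, $s_0(t)\to1$, and $s_j(t)\to0$ for $j\ne0$.*

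The first step of the proof is the exact formula

$$
\frac{s_0(t)}{s_j(t)}=1+\int_0^t e^{a_0(t)-a_0(h)}\;s_0(h)\;\big(u_0(h)-u_j(h)\big)\;\gamma(h)\,dh. \tag{2}
$$

While $u_0$ is the largest projection, (2) makes $s_0$ the largest score, so by (1) the lead of $u_0$ cannot shrink. The three factors in front of $\gamma$ are then at least $1$, $1/p$ and $\delta$, which gives (b).

The second step is the bound $e^{m(t)}\ge ct$. It holds because $\|\nabla_{\mathbf V}m\|^2\ge b/p$, whatever the scores are. Part (a) and both bounds in (c) follow from it in one line each.

**Comparison with the original proof.** After division by $e^{a_0(t)}$, formula (2) is the integrated form of an equation for $e^{-a_j}-e^{-a_0}$ that Varre et al. (2026) also derive. They use that equation to differentiate the potentials $(u_i-u_j)(e^{-a_j}-e^{-a_i})$ and obtain the ordering. They then derive and integrate a separate quadratic differential inequality for $s_j/s_0$. Solving the linear equation replaces both stages, and no two non-leading coordinates are ever compared.

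For (c), they pass through the inequality $\dot u_0\ge 1/(p(1+e^{u_0}))$, with $b=1$, which again depends on the ordering. As written, their argument gives only the lower half of $\Theta(\log t)$. Their proof of (a) uses $m\ge u_0/p$, which needs further justification if some projections are negative. Following $m$ instead of $u_0$ settles both points and needs no ordering. The gradient bound that we use also underlies their Lemma D.2, which they apply to the square loss.

### 3.2 Extensions of the result

Nothing in this subsection is needed for Theorem 3.2. The two propositions are proved in Appendix B.

**Other initializations.** The proof uses only that coordinate $0$ starts ahead, in the sense that $u_0(0)>u_j(0)$ and $a_0(0)\ge a_j(0)$ for all $j\ne0$. Unequal initial logits add the nonnegative term $\big(s_0(0)/s_j(0)-1\big)e^{a_0(t)-a_0(0)}$ to the right side of (2). In (b), $\delta$ may then be replaced by the individual gap $u_0(0)-u_j(0)$.

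**Repulsion between the coordinates.** Applied to an arbitrary pair of coordinates, formula (2) recovers the no-crossing theorem of Varre et al. (2026, Theorem 3.2).

**Proposition 3.3.** *Under Assumption 3.1, let $i<j$.*

*(a)* **Order preservation.** *$u_i(t)>u_j(t)$ and $s_i(t)>s_j(t)$ for all $t>0$.*

*(b)* **Repulsion.** *The gap $u_i-u_j$ is strictly increasing on $[0,\infty)$.*

**Exact rates.** Lemma B.1 of Varre et al. (2026) states that $s_j=O(1/\log^2t)$ for $j\ne0$. The linear equation behind (2) shows that this order is exact and identifies the constant.

**Proposition 3.4.** *Under Assumption 3.1, as $t\to\infty$,*

$$
\Gamma(t)\sim\frac{\log t}b,\qquad s_j(t)\sim\frac{2b}{p\log^2t}\quad\text{for every } j\ne0 .
$$

**Limitations.** Like the original theorem, these results concern continuous time, free logits and a single fixed target. We do not treat initializations in which the largest value projection and the largest logit belong to different tokens.

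## 4 Implications for attention sparsity and token influence

**Attention sinks.** In this model, the initial values decide which token becomes the sink, but they do not affect the leading order of the remaining scores. By Proposition 3.4, the attention outside the sink is asymptotically shared equally among the other tokens. Its total is asymptotic to $2b(1-1/p)/\log^2t$.

**Imbalance in token influence.** Column $j$ of $\mathbf V$ satisfies $d\mathbf V_j/d\Gamma=s_j\boldsymbol\beta_*$. For $j\ne0$, Proposition 3.4 gives $s_j=O(\Gamma^{-2})$. The column therefore converges, and its contribution $s_j\mathbf V_j$ to the output tends to zero. In contrast, $\mathbf V_0/\log t\to\boldsymbol\beta_*/b$.

## 5 Conclusion

The one-hot limit of the value-softmax model rests on two linear growth bounds, $e^{a_0-a_j}\ge1+\delta\Gamma/p$ and $e^m\ge ct$. The first converts accumulated gradient into polarization. The second shows that the loss vanishes and that the accumulated gradient grows logarithmically. Together they give the full theorem of Varre et al. (2026).

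## Appendix A. Logistic Loss: Proof of Theorem 3.2

**Evolution of the ratios.** For $j\ne0$, let $r_j=s_0/s_j=e^{a_0-a_j}$ and $\Delta_j=u_0-u_j$. By (1), $r_j\dot a_j=\gamma s_0(u_j-m)=\dot a_0-\gamma s_0\Delta_j$. Hence

$$
\dot r_j=r_j(\dot a_0-\dot a_j)=\dot a_0\,(r_j-1)+\gamma s_0\Delta_j. \tag{3}
$$

Since $r_j(0)=1$, the integrating factor $e^{-a_0}$ gives formula (2):

$$
r_j(t)=1+\int_0^t e^{a_0(t)-a_0(h)}\,s_0(h)\,\Delta_j(h)\,\gamma(h)\,dh .
$$

Let $T\in(0,\infty]$ be the first time at which some $\Delta_j$ vanishes. On $[0,T)$ the integrands are positive, so $s_0\ge s_j$ for every $j$. There $\dot\Delta_j=b\gamma(s_0-s_j)\ge0$, and so $\Delta_j\ge\Delta_j(0)\ge\delta$. By continuity, $T=\infty$.

Thus at all times $\Delta_j\ge\delta$, and $s_0\ge1/p$ because it is the largest score. Also $u_0$ is at least the average $m$, so $\dot a_0\ge0$ and the exponential in the integrand is at least $1$. Therefore $r_j(t)\ge1+\frac\delta p\Gamma(t)$, which is (b).

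**Evolution of the margin.** By Cauchy–Schwarz, $\|\nabla m\|^2\ge\|\boldsymbol\beta_*\mathbf s^\top\|^2=b\|\mathbf s\|^2\ge b/p$. By (1), $m$ increases, so $\gamma$ decreases. Using $e^m\gamma=1-\gamma$,

$$
\frac d{dt}e^m=(1-\gamma)\|\nabla m\|^2\ge c,\qquad\text{and so}\qquad e^{m(t)}\ge ct .
$$

This gives $\mathcal L\le e^{-m}\le1/(ct)$, which is (a). It also gives $\gamma\le1/(1+ct)$, which integrates to the upper bound in (c). For the lower bound, $\dot u_i\le b\gamma$ for every $i$, so

$$
\log(ct)\le m(t)\le\max_iu_i(t)\le u_0(0)+b\,\Gamma(t).
$$

In particular $\Gamma(t)\to\infty$. By (b), $s_j\to0$ for each $j\ne0$, and hence $s_0\to1$. $\qquad\blacksquare$

## Appendix B. Proofs of the Extensions

**Proof of Proposition 3.3.** The derivation of (2) uses only (1) and $\mathbf a(0)=0$, so (2) holds with the index $0$ replaced by $i$. It shows that $s_i>s_j$ at all positive times before the first zero of $u_i-u_j$. On that interval $\dot u_i-\dot u_j=b\gamma(s_i-s_j)>0$. The gap starts positive, so it has no zero, and both claims follow. $\qquad\blacksquare$

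**Proof of Proposition 3.4.** By Theorem 3.2, $\tau=\Gamma(t)$ increases from $0$ to $\infty$. We use $\tau$ as the time variable and write a prime for $d/d\tau$.

*The time scale.* We have $u_0'=bs_0\to b$ and $u_j'=bs_j\to0$ for $j\ne0$. Hence $m/\tau\to b$ and $\Delta_j/\tau\to b$. It follows that $dt/d\tau=1+e^m=e^{(b+o(1))\tau}$, and integrating gives $\log t\sim b\tau$.

*The non-maximal scores are asymptotically equal.* By (2),

$$
I_j(\tau):=\int_0^\tau e^{-a_0}s_0\Delta_j\,d\tilde\tau=e^{-a_0}(r_j-1)=e^{-a_j}-e^{-a_0}.
$$

Equation (1) conserves $\sum_ia_i=0$. Therefore $p\,a_0=\sum_{j\ne0}\log r_j\to\infty$ and $\min_{j\ne0}a_j\le-a_0/(p-1)\to-\infty$. At least one of the increasing functions $I_j$ thus diverges. Their integrands are positive and have ratios $\Delta_j/\Delta_k\to1$, so they all diverge and $I_j/I_k\to1$. Since $r_k\to\infty$, we obtain

$$
(r_j-1)\,s_k=s_0\,\frac{I_j}{I_k}\,\frac{r_k-1}{r_k}\longrightarrow1\qquad\text{for all } j,k\ne0 .
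$$

*The constant.* Substituting $a_0'=s_0(u_0-m)=s_0\sum_{k\ne0}s_k\Delta_k$ into (3) yields

$$
\frac{r_j'}\tau=s_0\Big(\sum_{k\ne0}(r_j-1)s_k\,\frac{\Delta_k}\tau+\frac{\Delta_j}\tau\Big)\longrightarrow(p-1)b+b=pb .
$$

Thus $r_j\sim pb\tau^2/2$, and

$$
s_j=\frac{s_0}{r_j}\sim\frac2{pb\tau^2}\sim\frac{2b}{p\log^2t}.\qquad\blacksquare
$$
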